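# Deep Vine Flows: Every Positive Copula Density Is Generated Exactly by O(d) Bivariate Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

Vine copulas, and the copula flows modeled on them, assemble a $d$-dimensional law from bivariate pieces. If no piece may depend on further variables, which is the simplifying assumption, vines miss most laws already in dimension three. We show that this restriction disappears once pairs of coordinates may be revisited. Every almost everywhere positive copula density is generated exactly by $4560(d-1)$ bivariate flows in a fixed wiring. Each flow is a homeomorphism that changes one coordinate monotonically given one other, and the density is an exact product of their Jacobians. If Jacobians are not required, $4d-3$ flows generate precisely the copulas of full support. The linear order in $d$ is optimal. The flows come from a Baire category argument and are in general rough. This is unavoidable: for $d\ge3$, a generic continuous positive copula density is not generated by any finite number of locally Lipschitz bivariate flows.

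## 1 Introduction

A generative model separates marginals from dependence if it has the form $m\circ g$, where $m$ applies the marginal quantile functions and $g$ maps uniform noise $U$ on $I^d=[0,1]^d$ to the copula $C$ of the target. Wiese, Knobloch and Korn [24] introduced copula and marginal flows (CM flows) of this form for $d=2$. They suggested reaching higher dimensions by arranging bivariate flows along a vine. Their aim was exactness, which for the copula part means

$$g(U)\sim C. \tag{1}$$

We ask whether (1) can be achieved in every dimension with bivariate pieces alone. Our building block is the nonparametric version of the constrained copula flow in [24].

A **pair flow** on the ordered pair $(i|j)$, $i\neq j$, is a map of $I^d$ that replaces $u_i$ by $h(u_i|u_j)$ and keeps the other coordinates. Here $h:I^2\to I$ is continuous and every $h(\cdot|v)$ is an increasing homeomorphism of $I$. The flow is **regular** if, for almost every $v$, the function $h(\cdot|v)$ is absolutely continuous with almost everywhere positive derivative $\partial h(\cdot|v)$. Both classes are closed under inversion.

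The standard example is the h-function $h(u|v)=\int_0^u c(s,v)\,ds$ of a bivariate copula density. A simplified C-vine composes $d(d-1)/2$ h-functions. In dimension three, the simplified copulas are nowhere dense in total variation [14]. The usual remedy lets each pair copula depend on its conditioning variables, and so returns to functions of $d$ arguments. We keep all pieces bivariate and allow pairs to recur.

## 2 Main Results

### 2.1 Exact Representation with a Likelihood

**Theorem 1.** *Let $d\ge2$ and $N=4560(d-1)$. There are ordered pairs $(i_k|j_k)$, $k=1,\dots,N$, depending only on $d$, with the following property. For every almost everywhere positive probability density $c$ on $I^d$, there are regular pair flows $T_k$ on $(i_k|j_k)$ such that $(T_N\circ\dots\circ T_1)^{-1}(U)$ has density $c$. With $u^{(0)}=u$ and $u^{(k)}=T_k(u^{(k-1)})$,*

$$c(u)=\prod_{k=1}^N\partial h_k\big(u^{(k-1)}_{i_k}\,\big|\,u^{(k-1)}_{j_k}\big)\quad\text{for almost every }u. \tag{2}$$

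Positivity is necessary, because regular flows preserve null sets. No continuity or boundedness of $c$ is assumed, so tail dependent copulas are included. Composing with the marginal quantile functions gives a CM flow whose marginals and joint law are both exact.

The factors in (2) are conditional densities. They can be made copula densities if the marginal layer is allowed to adapt.

**Corollary 2.** *Every almost everywhere positive density $p$ on $\mathbb R^d$, $d\geq2$, satisfies*

$$p(x)=\prod_{j=1}^d f_j(x_j)\prod_{k=1}^Nc_k\big(u^{(k-1)}_{i_k},u^{(k-1)}_{j_k}\big)\quad\text{almost everywhere}.$$

*Here the $f_j$ are univariate densities, not necessarily the marginals of $p$, and $u^{(0)}_j=\int_{-\infty}^{x_j}f_j$. The $c_k$ are bivariate copula densities with continuous h-functions, and $u^{(k)}$ arises from $u^{(k-1)}$ by applying the h-function of $c_k$ on $(i_k|j_k)$.*

### 2.2 Singular Copulas and Limits of the Representation

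**Theorem 3.** *Let $d\ge2$. A copula on $I^d$ is generated by finitely many pair flows, not necessarily regular, if and only if it has full support. In that case $4d-3$ pair flows in a fixed wiring suffice.*

For $d\ge9$ this is less than the number of pair copulas in a vine.

**Proposition 4.**

*(a) A copula that does not split into two independent blocks requires at least $d-1$ bivariate flows.*

*(b) Let $d\ge3$, and give the continuous positive copula densities on $I^d$ the supremum norm. Those generated by finitely many locally Lipschitz homeomorphisms of $(0,1)^2$, each acting on two coordinates, form a meager set.*

### 2.3 Structure

Section 3 reviews earlier work. Section 4 proves Theorem 1 and Corollary 2, and Section 5 proves Theorem 3 and Proposition 4. Section 6 concludes. Auxiliary lemmas are proved in Appendix A, and basic facts in Appendix B.

## 3 Related Work

Pair-copula constructions are developed in [1, 2] and combined with normalizing flows in [13]. The scope of the simplifying assumption is studied in [6, 14, 15, 21]. The Rosenblatt transform [20] is exact, but its steps depend on up to $d$ variables. Universality theorems for coupling flows [4, 9, 22] give approximations, with conditioners of many variables. We know of no earlier exact representation by a bounded number of bivariate flows.

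The closest classical results are Kolmogorov's superposition theorem [10] and the theorem of Oxtoby and Ulam [17]. The latter gives a homeomorphism satisfying (1), without any bivariate structure. The former writes a continuous function through $d(2d+1)$ univariate inner functions and auxiliary sums, but produces no invertible map. A regular flow has no spare coordinate for such sums, and absolute continuity prevents two of its coordinates from determining the others.

Several ideas in our proofs are borrowed.

- Baire category was applied to superpositions by Kahane [7]. Lemma 5 is a standard fact on category-preserving maps (cf. [12]), and intersecting two comeager sets is Pettis's device [18].
- Lemma 6 adapts the nesting argument for loosely Bernoulli processes [16].
- The shifted table in Lemma 9 follows Potechin's catalytic branching programs [19].
- The two-slope map in Lemma 11 is of the kind studied by Boshernitzan [3].
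- Proposition 4(b) is an entropy argument in the style of Vitushkin [23, 11].

## 4 Exact Representation by Regular Flows

### 4.1 Setup

Let $\lambda$ be Lebesgue measure. Measurable sets and maps are identified modulo null sets. Let $\Gamma_d$ be the group of measurable bijections $T$ of $I^d$ such that $T$ and $T^{-1}$ preserve null sets. The Jacobian is defined by $\lambda(TA)=\int_AJ_T$. It satisfies the chain rule, and no differentiability is involved.

The push-forward $T_*f=(f/J_T)\circ T^{-1}$ is an isometry of $L^1$. We write $T_n\to T$ if $T_{n*}f\to T_*f$ for all $f\in L^1$. Then $\Gamma_d$ is a metrizable topological group. It acts continuously on the space $\mathcal D$ of almost everywhere positive densities with the $L^1$ metric. The quantity

$$|T|:=\|J_T-1\|_1=|T^{-1}|$$

is continuous in $T$. We call $T$ **simple** if $J_T$ takes finitely many values.

A partition $\mathcal Q$ always consists of finitely many sets of positive measure, called atoms. Let $\operatorname{Stab}(\mathcal Q)$ be the group of volume-preserving maps that send every atom onto itself. If $J_V$ is constant on each atom, then $V\operatorname{Stab}(\mathcal Q)V^{-1}=\operatorname{Stab}(V\mathcal Q)$. The partition of $I^2$ into $n^2$ equal squares is $\mathcal P_n$.

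We use four standard facts.

- **(F1)** If $T_n\to T$ and $J_{T_n}\to J_T$ in measure, then $T_n\to T$ in $\Gamma_d$. This follows from Scheffé's lemma by testing $(f\circ T_n)J_{T_n}$ with continuous $f$. It applies when $T_n=T$ off sets of vanishing measure.
- **(F2)** Any two sets of positive measure in cubes, of any dimensions, are related by a bijection of constant Jacobian.
- **(F3)** Every volume-preserving element of $\Gamma_2$ is a limit in measure of maps permuting dyadic squares by translations [5].
- **(F4)** Every permutation of a finite product $A\times A'$ equals $S_3S_2S_1$, where $S_1,S_3$ keep the first coordinate and $S_2$ keeps the second. This is König's edge-colouring theorem.

Let $\mathcal G$ be the space of regular pair flows on $I^2$, with distance $\|h-\tilde h\|_\infty+\|\partial h-\partial\tilde h\|_1$. Let $\mathcal M$ be the group of increasing homeomorphisms in $\Gamma_1$, with distance $\|m'-\tilde m'\|_1$. By (F1), $\mathcal G$ maps continuously into $\Gamma_2$, and $\mathcal M$ carries the topology of $\Gamma_1$.

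A **step flow** is defined like a pair flow, except that $h(\cdot|v)$ is a fixed piecewise linear increasing homeomorphism on each of finitely many intervals of $v$. It may jump in $v$. It is *rational* if all breakpoints and their images are rational. We use the same distance for step flows, with the essential supremum. Appendix B verifies two further facts.

- **(F5)** $\mathcal G$, $\mathcal M$ and $\mathcal D$ are Polish spaces.
- **(F6)** Every $g\in\mathcal G$ has rational step flows arbitrarily close to it. A step flow at distance less than $r$ from $g$ is a $\Gamma_2$-limit of elements of $\mathcal G$ at distance less than $r$ from $g$.

A **circuit** is a finite list of slots. Each slot holds an element of $\mathcal G$ on a prescribed ordered pair, or an element of $\mathcal M$ on a prescribed coordinate. For a set $\mathcal U$ of parameters, let $\langle\mathcal U\rangle$ be the closure in $\Gamma_d$ of the resulting compositions. The **unrestricted case** is that in which $\mathcal U$ is the whole parameter space.

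When two circuits are run in succession, $\langle\mathcal U\times\mathcal U'\rangle\supseteq\langle\mathcal U'\rangle\langle\mathcal U\rangle$. Every nonempty open parameter set contains a product of nonempty open sets, so we may treat the parts of a circuit separately.

### 4.2 Results and Derivations

The following lemma reduces exactness to a local approximation problem.

**Lemma 5.** *Let $\Psi:X\to Y$ be a continuous map between Polish spaces with dense image. If the image of every nonempty open set is somewhere dense, then $\Psi(X)$ is comeager.*

We must therefore show that small perturbations of any given flows approximate an open set of densities. We first obtain local volume-preserving rearrangements in the plane, then in $d$ dimensions. Next we add small changes of volume, and finally we move mass between atoms.

#### Rearrangements in the plane

A monotone map with slope mostly one cannot permute intervals. It can, however, permute the values of a suitably oscillating label.

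**Lemma 6.** *For $M\in\mathbb N$ and $\eta>0$ there is a step function $\kappa:I\to\mathbb Z_M$ with the following property. For every permutation $\pi$ of $\mathbb Z_M$, some increasing piecewise linear homeomorphism $\varphi_\pi$ of $I$ satisfies $\varphi_\pi'=1$ and $\kappa\circ\varphi_\pi=\pi\circ\kappa$ off a set of measure at most $\eta$.*

**Lemma 7.** *Every $S\in\operatorname{Stab}(\mathcal P_n)$ is a limit of compositions $t_{19}\cdots t_1$ of step flows with $|t_k|\le8/n$. The flows change the two coordinates alternately, beginning with the first.*

*Proof.* By (F3), approximate $S$ by a permutation $S_M$ of the squares of $\mathcal P_{nM}$ that preserves each square of $\mathcal P_n$. Take $\kappa$ from Lemma 6, with $\eta$ small.

Identify the range $I$ affinely with $[-2,n+2]$. Let $e:I\to[-2,n+2]$ be the homeomorphism that equals $nu$ on $[\eta,1-\eta]$ and is affine on the two remaining intervals. Then $|e|\le8/(n+4)$. The first two flows apply $e$ to the two coordinates, and the last two apply $e^{-1}$.

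In between, write each coordinate as $b+(a+s)/M$, with integer part $b$, *digit* $a\in\{0,\dots,M-1\}$ and *label* $\kappa(s)$, where $s\in[0,1)$. We use two kinds of step flow.

- A *shift* adds $\pm z/M$ to one coordinate on $[-1,n+1]$, where $z\in\{0,\dots,M-1\}$ is the label of the other coordinate. It is extended affinely to fix the endpoints. It preserves labels on $[-1,n+1]$ and has $|t|\le2/(n+4)$.
- A *relabeling* replaces $s$ by $\varphi_\pi(s)$ in one coordinate. The permutation $\pi$ may depend on both integer parts, both digits and the other label. It has $|t|\le2\eta$.

Suppose $x$ has integer part $b$ and digit $a$, and $y$ has label $z$. Shift $x$ by $z/M$, so that its digit becomes $a'=a+z \bmod M$. Relabel $y$ by $z\mapsto a'-z$, so that its label becomes $a$. Then shift $x$ by $-a/M$. Now $x$ has integer part $b$ and digit $z$. Three flows have exchanged the digit of $x$ with the label of $y$.

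Three more flows exchange the digit of $y$ with the label of $x$. The two labels now hold the original digits. By (F4), three relabelings apply to them the permutation that $S_M$ prescribes in the current unit square. Six flows repeat the two exchanges in reverse order. This makes $2+6+3+6+2=19$ flows, which can be taken to alternate.

The description fails only for trajectories that meet an exceptional set of a relabeling or an end interval of $e$. The middle flows have Jacobian one along a trajectory until it fails. Hence the failing trajectories have measure $O(\eta)$, with a constant depending only on $n$. All other points reach the square prescribed by $S_M$, with total Jacobian one. Let $M\to\infty$ and $\eta\to0$, and apply (F1). ∎

A **block** is a circuit of 19 alternating regular pair flows on two coordinates.

**Proposition 8.** *Let $\mathcal U$ be a nonempty open parameter set of a block. There are a grid $\mathcal P$ and a map $B\in\Gamma_2$, sending each grid square affinely onto a rectangle with rational corners, such that $\langle\mathcal U\rangle\supseteq B\operatorname{Stab}(\mathcal P)$. In the unrestricted case one may take $B=\mathrm{id}$ and $\mathcal P=\mathcal P_1$.*

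*Proof.* Let $\mathcal U$ contain the product of the $r$-balls around $g_1,\dots,g_{19}$. Choose rational step flows $s_k$ within $r/2$ of $g_k$. Put $B_0=\mathrm{id}$ and $B_k=s_k\cdots s_1$.

By rationality there is $\ell$ such that, for all $R\in\mathcal P_\ell$ and all $k$, the flow $s_k$ is a diagonal affine map on the rectangle $B_{k-1}R$. Refining the grid, assume that all $B_kR$ have diameter less than $r/4$. Choose $n$ with $8/n<r/4$.

Let $S\in\operatorname{Stab}(\mathcal P_{\ell n})$. Apply Lemma 7 inside each $R\in\mathcal P_\ell$. This gives step flows $t_k$ that preserve every $R$ and whose composition approximates $S$. Define

$$\tilde s_k=B_kt_kB_{k-1}^{-1}=s_k\,(B_{k-1}t_kB_{k-1}^{-1}).$$

On each rectangle $B_{k-1}R$, the bracket is a rescaled step flow in the direction of $s_k$. These rectangles tile the square, so $\tilde s_k$ is a step flow.

Both $\tilde s_k$ and $s_k$ map $B_{k-1}R$ onto $B_kR$, so their uniform distance is less than $r/4$. Their Jacobians differ in $L^1$ by at most $\sum_R\lambda(B_kR)\cdot8/n<r/4$. By (F6), $\langle\mathcal U\rangle$ contains $\tilde s_{19}\cdots\tilde s_1=B_{19}t_{19}\cdots t_1$, and hence $B_{19}S$.

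The unrestricted case follows from Lemma 7 with $n=1$ and (F6). ∎

#### Rearrangements in $d$ dimensions

A **sweep** with hub $1$ consists of one block on each of the pairs $(1,2),\dots,(1,d)$. Sweeps with hub $2$ are defined in the same way.

Given open parameter sets for finitely many blocks, Proposition 8 supplies a pair $(B,\mathcal P)$ for each. Call the elements of $B\operatorname{Stab}(\mathcal P)$ *admissible* for that block. They are the planar maps that send each $P\in\mathcal P$ onto $BP$ with constant Jacobian. Choose $n$ so that all these sets $P$ and $BP$ are unions of squares of $\mathcal P_n$, and write

$$x_j=(b_j+y_j)/n,\qquad b_j\in\{0,\dots,n-1\},\quad y_j\in[0,1).$$

**Lemma 9.** *Consider four sweeps with hub 1, and put $\sigma=(x_1,b_2,\dots,b_d)$ and $Y=(y_2,\dots,y_d)$. There is a simple map $W$, acting on $\sigma$ alone and keeping $Y$, such that $WT$ is a limit of compositions of admissible maps for every volume-preserving $T$ that keeps $\sigma$. In the unrestricted case, $n=1$ and $W=\mathrm{id}$.*

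*Proof.* By (F2), each block on $(1,j)$ has an admissible map $A$ that acts on $(x_1,b_j)$ alone and keeps $y_j$. Let $W$ be the composition of these maps, and $W'$ its part over the first two sweeps. Write $T(\sigma,Y)=(\sigma,T_\sigma Y)$, where $T_\sigma$ preserves volume for almost every $\sigma$.

Temporarily attach to the hub a table $w=(w_f)_{f\in\mathbb Z_n^{d-1}}$ with entries in $I^{d-1}$. It ranges over a cube $\Omega$. Components of $f$ and of $w_f$ are numbered $2,\dots,d$. Supplement the maps $A$ as follows.

1. In the first sweep, block $(1,j)$ exchanges $y_j$ with component $j$ of $w_0$. Afterwards $w_0$ holds $Y$.
2. In the second sweep, block $(1,j)$ applies $A$ and then translates the table by $b_j$ in direction $j$. Afterwards $Y$ lies in the entry indexed by the current $(b_2,\dots,b_d)$.
3. The last block of the second sweep also replaces every $w_f$ by $T_{W'^{-1}(x_1,f)}\,w_f$. This uses only $(x_1,w)$. The entry holding $Y$ receives $T_\sigma$, where $\sigma$ is the initial value.
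4. In the third sweep, block $(1,j)$ undoes its translation and then applies $A$. It can do so because $b_j$ has not changed since that translation.
5. The fourth sweep repeats the exchanges of the first.

The total map is $(x,w)\mapsto(WTx,\theta_\sigma w)$, with $\theta_\sigma$ volume-preserving. It therefore sends $q\otimes1$ to $((WT)_*q)\otimes1$ for all $q\in L^1(I^d)$.

Now store the table in the hub itself. By (F2), choose a volume-preserving bijection $\iota_L:I\times\Omega\to I$ sending $D\times\Omega$ onto $D$ for every grid interval $D$ of length $1/(nL)$. Conjugating each supplemented block by $\iota_L$ gives a planar map. It is admissible, because the added operations preserve volume, $x_1$ and $b_j$.

For every $q\in L^1(I^d)$, we have $\iota_{L*}(q\otimes1)\to q$ as $L\to\infty$. This is clear for continuous $q$, and extends by density. Since push-forwards are isometries, the conjugated compositions converge to $WT$. ∎

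**Proposition 10.** *There is a circuit of $228(d-1)$ regular pair flows such that, for every nonempty open $\mathcal U$, one has $\langle\mathcal U\rangle\supseteq W\operatorname{Stab}(\mathcal Q)$ for some simple $W$ and some partition $\mathcal Q$. In the unrestricted case, $W=\mathrm{id}$ and $\mathcal Q=\{I^d\}$.*

*Proof.* Use three groups of four sweeps, with hubs $1,2,1$ and a common $n$. Let $W_1,W_2,W_3$ be the maps of Lemma 9. Partition $I^d$ by the index vectors $b$ of $x$, $W_1x$ and $W_2W_1x$, and by the values $J_{W_1}(x)$ and $J_{W_2}(W_1x)$.

Since $W_1$ acts on $(b,y_1)$ and $W_2$ on $(b,y_2)$, each atom has the form $\{b\}\times Z_1\times Z_2\times I^{d-2}$. On an atom, $W_1$ changes the indices by a constant and reparametrizes $y_1$ with constant Jacobian. Then $W_2$ does the same with $y_2$.

Identify $Z_1$ and $Z_2\times I^{d-2}$ with intervals by (F2). By (F3) and (F4), every element of $\operatorname{Stab}(\mathcal Q)$ is a limit of products $S_3S_2S_1$ in $\operatorname{Stab}(\mathcal Q)$, where $S_1,S_3$ keep $y_1$ and $S_2$ keeps $y_2$. The maps

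$$T_1=S_1,\qquad T_2=W_1S_2W_1^{-1},\qquad T_3=(W_2W_1)S_3(W_2W_1)^{-1}$$

preserve volume, all indices and the respective hub coordinate. Lemma 9 gives

$$\langle\mathcal U\rangle\ni W_3T_3W_2T_2W_1T_1=W_3W_2W_1\,S_3S_2S_1.\qquad∎$$

#### Changing volume

Let $\mathcal N(\mathcal Q,\rho)$ be the set of simple $T$ that send each atom onto itself and have $|T|<\rho$. For a finitely supported law $\gamma$ on $(0,\infty)$ with mean one, put $|\gamma|=\int|s-1|\,d\gamma(s)$. Let $[\gamma]_{\mathcal Q}$ be the set of atom-preserving maps whose Jacobian has law $\gamma$ on every atom, under normalized Lebesgue measure.

A rapidly oscillating univariate map produces the same Jacobian law on all atoms. The next lemma shows that four such steps can produce different laws on different atoms.

**Lemma 11.** *For every $\mathcal Q$ and $r>0$ there is $\rho>0$ such that $\mathcal N(\mathcal Q,\rho)$ lies in the closure of the union of the sets $[\gamma_4]_{\mathcal Q}[\gamma_3]_{\mathcal Q}[\gamma_2]_{\mathcal Q}[\gamma_1]_{\mathcal Q}$ with all $|\gamma_t|<r$.*

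**Proposition 12.** *There is a circuit of $1140(d-1)$ regular pair flows and four univariate maps such that, for every nonempty open $\mathcal U$, one has $\langle\mathcal U\rangle\supseteq V\mathcal N(\mathcal Q,\rho)$ for some $V$, $\mathcal Q$ and $\rho>0$. In the unrestricted case, $\langle\mathcal U\rangle$ contains all simple maps.*

*Proof.* Fix a piecewise linear homeomorphism of $I$ whose slope has law $\gamma$. Let $\varphi_n$ act on $x_1$ by a rescaled copy of it in each grid interval of length $1/n$. We claim that, for any partition $\mathcal R$,

$$\text{every }G\in[\gamma]_{\mathcal R}\text{ is a limit of maps }\pi_n'\varphi_n\pi_n\text{ with }\pi_n,\pi_n'\in\operatorname{Stab}(\mathcal R). \tag{3}$$

Indeed, $\varphi_n\to\mathrm{id}$ uniformly, with slopes bounded below. So $\lambda(R\,\triangle\,\varphi_n^{-1}R)\to0$ for every atom $R$. By periodicity,

$$\lambda\big(R\cap\varphi_n^{-1}R\cap\{\varphi_n'=s\}\big)\to\gamma(\{s\})\lambda(R)=\lambda(R\cap\{J_G=s\}).$$

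By (F2), choose $\pi_n\in\operatorname{Stab}(\mathcal R)$ that maps the set on the right into the set on the left, for all $R$ and $s$, except on a set of vanishing measure. On the remaining part of $R$, the maps $\varphi_n\pi_n$ and $G$ have equal Jacobians and take values in $R$. Thus $G(\varphi_n\pi_n)^{-1}$ restricts to a volume-preserving bijection between two subsets of $R$. Extend it to $\pi_n'$ by (F2). Then (F1) gives (3).

Now take five copies of the circuit of Proposition 10, separated by four univariate slots on $x_1$. The copies provide the sets $W_t\operatorname{Stab}(\mathcal Q_t)$, $t=0,\dots,4$. The univariate parameter sets contain $r$-balls around piecewise linear maps $m_1,\dots,m_4$. If $|\gamma|<r$, then $m_t\varphi_n$ lies in that ball for large $n$, because $\|(m_t\varphi_n)'-m_t'\|_1\to|\gamma|$.

Define the partial products

$$V_0=\mathrm{id},\qquad U_t=W_{t-1}V_{t-1},\qquad V_t=m_tU_t,\qquad V=W_4V_4.$$

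Choose $\mathcal Q$ so that all of them have constant Jacobian on its atoms and $V_t\mathcal Q$ refines $\mathcal Q_t$. Moving the $W_t$ and $m_t$ to the left shows that $\langle\mathcal U\rangle$ contains

$$V\,S_4(U_4^{-1}\varphi^{(4)}U_4)S_3\cdots S_1(U_1^{-1}\varphi^{(1)}U_1)S_0.$$

Here the $S_t\in\operatorname{Stab}(\mathcal Q)$ are arbitrary, and $\varphi^{(t)}$ is any sufficiently fine map as above with $|\gamma_t|<r$.

Apply (3) with $\mathcal R=U_t\mathcal Q$. It follows that $\langle\mathcal U\rangle\supseteq V[\gamma_4]_{\mathcal Q}\cdots[\gamma_1]_{\mathcal Q}$, and Lemma 11 gives the assertion. In the unrestricted case, $V=\mathrm{id}$, $\mathcal Q$ is trivial and the $\gamma_t$ are arbitrary. ∎

#### From maps to densities

**Lemma 13.** *Given $p\in\mathcal D$, $\mathcal Q$ and $\rho>0$, suppose $q,\tilde q\in\mathcal D$ are sufficiently close to $p$ and give equal mass to each atom. Then $\tilde q$ lies in the closure of $\{T_*q:T\in\mathcal N(\mathcal Q,\rho)\}$. Moreover, $\{T_*p:T\text{ simple}\}$ is dense in $\mathcal D$.*

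*Proof of Theorem 1.* Take two copies of the circuit of Proposition 12, separated by a layer $m\in\mathcal M^d$. For fixed $p\in\mathcal D$, let $\Psi_p$ send the parameters to the push-forward of $p$. This map is continuous. Its image is dense by Proposition 12 and Lemma 13. We verify the remaining hypothesis of Lemma 5.

Given a nonempty open parameter set, the two copies provide $V\mathcal N(\mathcal Q,\rho)$ and $V'\mathcal N(\mathcal Q',\rho')$. The layer $m$ ranges over a nonempty open set.

If $A,A'$ have measure strictly between $0$ and $1$, then $\{m:mA=A'\}$ is closed. It also has empty interior. Otherwise $A$ would be invariant under a neighborhood of the identity in $\mathcal M^d$. Such a neighborhood contains extensions of all sufficiently small translations of any given interior subcube, so $1_A$ would be constant almost everywhere.

We can therefore fix $m$ so that no nontrivial union of atoms of $\mathcal R=mV\mathcal Q$ is a union of atoms of $\mathcal Q'$. Equivalently, the bipartite graph joining $R\in\mathcal R$ to $Q'\in\mathcal Q'$ when $\lambda(R\cap Q')>0$ is connected.

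Put $p_1=(mV)_*p$, and let $q\in\mathcal D$ be close to $p_1$. On a connected bipartite graph, any vertex sums with equal totals on the two sides are realized by real edge weights that depend linearly on them. Hence there is a density

$$\tilde q=p_1\Big(1+\sum_{R,Q'}t_{RQ'}1_{R\cap Q'}\Big),\qquad t_{RQ'}=O(\|q-p_1\|_1),$$

with the $\mathcal R$-masses of $p_1$ and the $\mathcal Q'$-masses of $q$.

By Lemma 13, $(mVT)_*p$ approximates $\tilde q$ arbitrarily well with $T\in\mathcal N(\mathcal Q,\rho)$. Likewise $T'_*\tilde q$ approximates $q$ with $T'\in\mathcal N(\mathcal Q',\rho')$. So the image of our open set is dense in a ball around $V'_*p_1$.

By Lemma 5, the image of $\Psi_p$ is comeager for every $p$. In particular the images of $\Psi_c$ and $\Psi_1$ intersect. There are thus two instances $G,G'$ of the circuit with $G_*c=G'_*1$. The map $T=G'^{-1}G$ sends $c$ to the uniform density. It consists of $4560(d-1)$ regular pair flows and some univariate maps.

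Conjugating a regular pair flow by an element of $\mathcal M^d$ gives another on the same pair. Each univariate map can therefore be moved next to a flow that changes its coordinate, and absorbed there. Finally $c=J_T$, and the chain rule gives (2). ∎

*Proof of Corollary 2.* Apply Theorem 1 to the copula density of $p$. For a regular flow $h$, put $m(u)=\int_0^1h(u|v)\,dv$. Then $m\in\mathcal M$, and $\tilde h(u|v)=h(m^{-1}(u)|v)$ satisfies $\int_0^1\tilde h(u|v)\,dv=u$. So $\tilde h$ is the continuous h-function of the copula density $\partial\tilde h$.

Factor $T_N$ in this way, and move its univariate factor past $T_{N-1}$ by conjugation. Continue down to $T_1$. The accumulated univariate maps combine with the marginal distribution functions of $p$. The chain rule gives the formula. ∎

## 5 Singular Copulas and Lower Bounds

### 5.1 Copulas of Full Support

*Proof of Theorem 3.* Homeomorphisms preserve full support, which gives necessity.

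For the converse, consider a layer $m$ of univariate increasing homeomorphisms, followed by pair flows on

$$(1|2),\dots,(1|d),\quad(2|1),\dots,(d|1),\quad(1|2).$$

With uniform convergence the parameter space is Polish (Appendix B). Fix a copula measure $\mu$ of full support. We apply Lemma 5 to $G\mapsto G_*\mu$, with the weak topology on probability measures. Distances on $I^d$ use the maximum norm.

Fix an instance $G$ and a perturbation radius $r$. Choose $\delta>0$ with $3\delta+\omega(3\delta)<r$, where $\omega$ is the modulus of continuity of the last flow. All open balls of radius $\delta/4$ have $G_*\mu$-mass at least some $a>0$. Let $\nu$ be finitely supported in $(0,1)^d$, at Prokhorov distance less than $\min(a,\delta/2)$ from $G_*\mu$. It suffices to approximate every such $\nu$ by $r$-perturbations.

*Choosing targets.* Let $A\subseteq\operatorname{supp}\nu$ be nonempty, with $\delta$-neighborhood $A^\delta$. If $A^\delta\ne I^d$, connectedness gives a point at distance $3\delta/4$ from $A$. Therefore

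$$\nu(A)\le G_*\mu(A^{\delta/2})+a\le G_*\mu(A^\delta).$$

This is Hall's condition. Since $\mu$ has no atoms, there is a measurable $t$ with $t_*\mu=\nu$ and $|t(x)-G(x)|\le\delta$ for $\mu$-almost every $x$.

Take a fine dyadic grid with cubes $D_z$ centered at $z$. Let $t_z$ be a most probable value of $t$ on $D_z$. By martingale convergence, $\sum_z\mu(D_z)\delta_{t_z}\to\nu$ as the mesh vanishes. For fine grids, $|t_z-G(z)|<2\delta$. Perturb the $t_z$ slightly so that their second coordinates are distinct.

*Interpolating.* Follow each of the first $d-1$ flows, on $(1|j)$, by a map $u\mapsto u+\tau(v)u(1-u)$ on the same pair. An arbitrarily small continuous $\tau$, with generic values at the finitely many relevant $v$, gives distinct first coordinates to points with distinct $(x_1,x_j)$. After these flows, all centers have distinct first coordinates.

For finitely many distinct $v_z$ and interior points $u_z,u_z'$, there is a pair flow with $h(u_z|v_z)=u_z'$ that is within $\max_z|u_z-u_z'|$ of the identity. To construct it, use a map with one breakpoint at each $v_z$ and interpolate linearly in $v$.

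Follow each flow on $(j|1)$ by such a correction, of size at most $3\delta$, to set coordinate $j$ to $t_{z,j}$. The second coordinates are now distinct. A correction of the last flow, of size at most $3\delta+\omega(3\delta)$, sets the first coordinate to $t_{z,1}$.

*Concentrating.* The perturbed circuit is continuous and sends every $z$ to $t_z$. Precompose $m$ with homeomorphisms that preserve each grid interval and contract almost all of it towards its midpoint. For a fine grid this changes $m$ by less than $r$. The push-forwards of $\mu$ then approach $\sum_z\mu(D_z)\delta_{t_z}$.

This proves that images of open sets are somewhere dense. Without the bound $r$, the same construction approximates every $\nu$. By Lemma 5 the image is comeager.

Taking $\mu=\lambda$ and $\mu=C$ gives instances with $G_*\lambda=G'_*C$, so $G'^{-1}G$ generates $C$. Absorb the univariate maps as before and merge the two middle flows. This leaves $2(2d-1)-1=4d-3$ pair flows. ∎

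### 5.2 The Inability of Short or Lipschitz Compositions to Be Exact

*Proof of Proposition 4.* (a) With fewer than $d-1$ flows, the graph of the pairs used is disconnected. Its components remain independent.

(b) Put $D=[1/4,3/4]^d$, and let $\Delta(c,\tilde c)$ be the supremum of $|\int\psi(c-\tilde c)|$ over 1-Lipschitz $\psi$ supported in $D$.

Every composition in question belongs to one of countably many classes specified by a wiring, a rational $a>0$ and an integer $L$. In such a class, all trajectories ending in $D$ stay in $[2a,1-2a]^d$, and every flow is $L$-Lipschitz on $[a,1-a]^2$.

Suppose the flows of two members of a class are $\varepsilon$-close on $[a,1-a]^2$, with $\varepsilon$ small. A trajectory of either that ends in $D$ is then followed within $O(\varepsilon)$ by the other. So their densities have $\Delta=O(\varepsilon)$. The $L$-Lipschitz maps from a square to $I^2$ have $\varepsilon$-nets of size $\exp O(\varepsilon^{-2})$ [11]. The same bound therefore holds for $\varepsilon$-separated sets of densities in the closure of a class.

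Now split $D$ into $n^d$ cubes. On cube $z$, let $\chi_z$ be a product of $d$ sines, each with one full period, and extend it by zero. Any ball of continuous positive copula densities contains all functions $c+\tau\sum_z\xi_z\chi_z$, $\xi_z=\pm1$, for some $c$ and some $\tau>0$ independent of $n$.

By the Gilbert–Varshamov bound, $\exp\Omega(n^d)$ sign vectors can be chosen to differ pairwise in a fixed fraction of places. Testing with a constant multiple of $n^{-1}\sum_z(\xi_z-\xi_z')\chi_z$ shows that their densities are $\Omega(1/n)$-separated. For $d\ge3$ this exceeds the bound above. Each class is therefore nowhere dense. ∎

## 6 Conclusion

A linear number of continuous bivariate flows generates every almost everywhere positive copula density exactly, with an exact likelihood and without auxiliary variables. The extension of CM flows to higher dimensions proposed in [24] therefore loses no such distribution, provided pairs may recur and the bivariate flows are nonparametric.

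These are existence results. They give no fitting algorithm or statistical rate, and the constant in Theorem 1 is not optimized. We leave open whether the factors in (2) can be chosen continuous when $c$ is continuous, and whether the $f_j$ in Corollary 2 can always be the true marginals.

## References

[1] K. Aas, C. Czado, A. Frigessi, H. Bakken. Pair-copula constructions of multiple dependence. *Insurance Math. Econom.* 44, 2009.

[2] T. Bedford, R. Cooke. Vines: a new graphical model for dependent random variables. *Ann. Statist.* 30, 2002.

[3] M. Boshernitzan. Dense orbits of rationals. *Proc. Amer. Math. Soc.* 117, 1993.

[4] F. Draxler, S. Wahl, C. Schnörr, U. Köthe. On the universality of volume-preserving and coupling-based normalizing flows. arXiv:2402.06578.

[5] P. Halmos. *Lectures on Ergodic Theory.* 1956.

[6] I. Hobæk Haff, K. Aas, A. Frigessi. On the simplified pair-copula construction: simply useful or too simplistic? *J. Multivariate Anal.* 101, 2010.

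[7] J.-P. Kahane. Sur le théorème de superposition de Kolmogorov. *J. Approx. Theory* 13, 1975.

[8] A. Kechris. *Classical Descriptive Set Theory.* Springer, 1995.

[9] F. Koehler, V. Mehta, A. Risteski. Representational aspects of depth and conditioning in normalizing flows. *ICML*, 2021.

[10] A. Kolmogorov. On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. *Dokl. Akad. Nauk SSSR* 114, 1957.

[11] A. Kolmogorov, V. Tikhomirov. ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk* 14, 1959.

[12] J. Melleray, T. Tsankov. Generic representations of abelian groups and extreme amenability. *Israel J. Math.* 198, 2013.

[13] L. Mitskopoulos, T. Amvrosiadis, A. Onken. Mixed vine copula flows for flexible modelling of neural dependencies. arXiv:2207.04832.

[14] T. Mroz, S. Fuchs, W. Trutschnig. How simplifying and flexible is the simplifying assumption in pair-copula constructions. *Electron. J. Stat.* 15, 2021.

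[15] T. Nagler, C. Czado. Evading the curse of dimensionality in nonparametric density estimation with simplified vine copulas. *J. Multivariate Anal.* 151, 2016.

[16] D. Ornstein, D. Rudolph, B. Weiss. Equivalence of measure preserving transformations. *Mem. Amer. Math. Soc.* 262, 1982.

[17] J. Oxtoby, S. Ulam. Measure-preserving homeomorphisms and metrical transitivity. *Ann. of Math.* 42, 1941.

[18] B. Pettis. On continuity and openness of homomorphisms in topological groups. *Ann. of Math.* 52, 1950.

[19] A. Potechin. A note on amortized branching program complexity. *CCC*, 2017.

[20] M. Rosenblatt. Remarks on a multivariate transformation. *Ann. Math. Statist.* 23, 1952.

[21] J. Stöber, H. Joe, C. Czado. Simplified pair copula constructions: limitations and extensions. *J. Multivariate Anal.* 119, 2013.

[22] T. Teshima et al. Coupling-based invertible neural networks are universal diffeomorphism approximators. *NeurIPS*, 2020.

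[23] A. Vitushkin. On Hilbert's thirteenth problem. *Dokl. Akad. Nauk SSSR* 95, 1954.

[24] M. Wiese, R. Knobloch, R. Korn. Copula & marginal flows: disentangling the marginal from its joint. arXiv:1907.03361.

## Appendix A: Proofs

*Proof of Lemma 5.* The preimage of a closed nowhere dense set is closed and, by hypothesis, has empty interior. So preimages of meager sets are meager.

The set $\Psi(X)$ is analytic and hence has the Baire property [8]. If it were not comeager, it would be meager in some nonempty open set $O$. Then $\Psi^{-1}(O)$ would be nonempty, open and meager, contradicting Baire's theorem. ∎

*Proof of Lemma 6.* List the permutations of $\mathbb Z_M$ as $g_0,\dots,g_{L-1}$, with indices modulo $L=M!$. It suffices to find a permutation-valued step function $K$ with $K\circ\varphi_\pi=\pi K$ and $\varphi_\pi'=1$ off a small set. Then $\kappa(s)=K(s)(0)$ works.

Suppose this is possible with exceptional measure at most $\eta$ for every $\pi$. That is trivially so for $\eta=1$, and we may always take $\varphi_{\mathrm{id}}=\mathrm{id}$. Let $R$ be a large multiple of $L$. On $[0,R)$ define

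$$\tilde K(t+s)=g_tK(s),\qquad t\in\mathbb Z,\quad s\in[0,1).$$

Given $\pi$, choose $0\le\tau<L$ with $g_\tau=\pi g_0$, and put $\pi_t=g_{t+\tau}^{-1}\pi g_t$. For $L\le t<R-L$, set

$$\tilde\varphi_\pi(t+s)=t+\tau+\varphi_{\pi_t}(s).$$

Extend this affinely at both ends to a homeomorphism of $[0,R]$. If $s$ is not exceptional for $\pi_t$, the slope at $t+s$ is one and

$$\tilde K(\tilde\varphi_\pi(t+s))=g_{t+\tau}\pi_tK(s)=\pi\tilde K(t+s).$$

When $L$ divides $t$, we have $\pi_t=\mathrm{id}$ and no $s$ is exceptional. After rescaling to $I$, the exceptional measure is at most $(1-1/L)\eta+2L/R$. Iterating with large $R$ makes it arbitrarily small. ∎

*Proof of Lemma 11.* We first work on one atom, identified with $I$, and drop the subscript from $[\gamma]$.

If simple maps $T,\tilde T$ have the same Jacobian law, then $\tilde T=\pi'T\pi$ with $\pi,\pi'$ volume-preserving. Indeed, (F2) gives $\pi$ with $J_T\circ\pi=J_{\tilde T}$, and then $\tilde T(T\pi)^{-1}$ preserves volume. It follows that $[\gamma]^{-1}=[\gamma^*]$ for a law with $|\gamma^*|=|\gamma|$. It also follows that membership in $[\gamma]^{-1}[\gamma]$ depends only on the Jacobian law. Fix $\varepsilon\le1/2$.

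*Step 1: two special cases.* Let $T$ be simple, with either $|J_T-1|\le\varepsilon$ or $\lambda(J_T\ne1)\le\varepsilon^2$. We claim that $T$ is a limit of elements of sets $[\gamma]^{-1}[\gamma]$ with $|\gamma|\le5\varepsilon$.

The law of $J_T$ is a finite mixture of $\delta_1$ and mean-one laws on two points $\beta<1<\alpha$ of its support. The latter is the Jacobian law of the bijection of $[\beta,\alpha)$ given by

$$x\mapsto\alpha x\quad(x<1),\qquad x\mapsto\beta x\quad(x\ge1).$$

This bijection is conjugated to a rotation by

$$H(x)=\beta+(\alpha-\beta)\frac{\log(x/\beta)}{\log(\alpha/\beta)},\qquad\frac\beta\alpha\le H'\le\frac\alpha\beta.$$

Place rescaled copies of these maps, and the identity for $\delta_1$, on intervals whose lengths are the mixture weights. We obtain $T=\pi'H^{-1}RH\pi$ with $\pi,\pi',R$ volume-preserving and $H\in\mathcal M$. In the two cases, $|H|\le4\varepsilon$ and $|H|\le2\varepsilon^2$ respectively. Approximating $H$ by piecewise linear maps proves the claim.

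*Step 2: splitting.* Let $T$ be simple with $|T|\le\varepsilon^3$. Choose a set $E$ of measure $\varepsilon^2$ containing $\{|J_T-1|>\varepsilon\}$. Then $|\lambda(TE)/\lambda(E)-1|\le\varepsilon$.

Let $T_1$ equal $T$ off $E$ and map $E$ onto $TE$ with constant Jacobian. In $T=T_1(T_1^{-1}T)$, both factors are covered by Step 1.

*Step 3: a common law.* Given laws $\gamma^1,\dots,\gamma^\ell$, let $\gamma$ be the law of a product of independent variables with these laws. Telescoping gives $|\gamma|\le\sum_i|\gamma^i|$.

Let $G,G'\in[\gamma^i]$, and let $K$ have as Jacobian law that of the product of the other $\ell-1$ variables. On $I^2$, both $G\times K$ and $G'\times K$ have Jacobian law $\gamma$, and

$$(G'\times K)^{-1}(G\times K)=(G'^{-1}G)\times\mathrm{id}.$$

By (F2) and the opening observation, $[\gamma^i]^{-1}[\gamma^i]\subseteq[\gamma]^{-1}[\gamma]$.

Finally, let $\mathcal Q$ have $\ell$ atoms. Choose $\varepsilon$ with $5\ell\varepsilon<r$, and put $\rho=\varepsilon^3\min_Q\lambda(Q)$. Apply Steps 1 and 2 on every atom. Then apply Step 3 once to the first factors and once to the second factors. ∎

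*Proof of Lemma 13.* Push-forwards are isometries, so we may replace $q,\tilde q$ by nearby positive finitely valued densities with the same atom masses. Identify each atom with $I$, and let $F_q$ be the distribution function of the conditional law of $q$ there.

The map $T=F_{\tilde q}^{-1}F_q$, defined atom by atom, sends $q$ to $\tilde q$. It is simple, because $J_T=q/(\tilde q\circ T)$. By (F1), $q\mapsto F_q$ is continuous into $\Gamma_1$. Hence $T\to\mathrm{id}$ and $|T|\to0$ as $q,\tilde q\to p$.

The last assertion follows from the same construction with the trivial partition. ∎

## Appendix B: Basic Facts

*Proof of (F5).* Among nonnegative $L^1$ functions, the condition $\lambda(q=0)<1/n$ is open. Almost everywhere positivity is thus a $G_\delta$ condition. This proves the claim for $\mathcal D$, and for $\mathcal M$ by passing to derivatives.

For $\mathcal G$, consider the pairs $(h,q)\in C(I^2)\times L^1(I^2)$ with $q\ge0$, $h(1|\cdot)=1$ and

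$$\int_Ah(u|v)\,dv=\int_A\int_0^uq(s,v)\,ds\,dv$$

for all $u$ and all intervals $A$. They form a closed set. Within it, $\mathcal G$ is defined by positivity of $q$ and the open conditions $\min_v\big(h(u'|v)-h(u|v)\big)>0$ for rational $u<u'$. It is therefore a $G_\delta$ set.

The same open conditions show that all pair flows, and all increasing homeomorphisms of $I$, form Polish spaces under uniform convergence. ∎

*Proof of (F6).* Average $\partial h$ over the squares of $\mathcal P_n$ and integrate in $u$. This gives step flows whose Jacobians converge to $\partial h$ in $L^1$. At grid values of $u$ they are local averages of $h(u|\cdot)$. Uniform continuity and monotonicity then give uniform convergence. A small perturbation makes them rational.

For the second assertion, interpolate the step flow linearly in $v$ across an $\eta$-neighborhood of each jump. The result lies in $\mathcal G$. Its uniform distance from $g$ grows by at most the oscillation of $g$ at scale $2\eta$, and the $L^1$ distance of the Jacobians grows by $O(\eta)$. It agrees with the step flow off a set of measure $O(\eta)$, so (F1) applies. ∎
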